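# A short proof of the convergence properties of the MLACF algorithm in time-of-flight PET

Claude

*Autonomous unpublished manuscript*

## Abstract

The MLACF algorithm estimates the activity image in time-of-flight PET when the attenuation factors are unknown. We consider its normalized form for Poisson data without background, with inactive voxels removed and a positive initial image. Defrise, Rezaei and Nuyts proved that the reduced likelihood never decreases and that the iteration is asymptotically regular. They also proved that the limit points are stationary with respect to their non-zero voxels and share one value of the reduced likelihood, wherever that function is defined. We give a short, self-contained proof of this theorem. It rests on one inequality: the gain in log-likelihood at each update is at least a weighted squared distance between the square roots of the old and new images. Neither a Taylor expansion nor a curvature estimate is needed. Like the original theorem, the result does not assert that the whole sequence converges.

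## 1. Introduction

Quantitative positron emission tomography (PET) requires a correction for the photons absorbed or scattered in the patient. This correction is usually derived from a CT or MR scan. With time-of-flight (TOF) measurements it can also be derived from the emission data: in a continuous noise-free model, these data determine the attenuation factors, up to a common constant, on all lines of response (LORs) that contain activity [1].

For discrete noisy data, maximum likelihood estimation has been applied in two forms.

* The MLAA algorithm estimates the activity together with an attenuation image [2].
* The maximum likelihood attenuation correction factors (MLACF) algorithm estimates the activity together with one attenuation factor per LOR [3].

This paper concerns the second form, without scatter or randoms, in which case only the activity needs to be updated. The basic result on this iteration is Proposition 4 of Defrise, Rezaei and Nuyts [4]. After constructing a surrogate function, they prove it through five lemmas and a closing argument. The surrogate is expanded to second order, its curvature at an intermediate point is bounded in two separate cases, and a quadratic inequality is solved to control the size of the update. More recently, Hu and Chen [5] analysed a constrained version of the problem. Their convergence results concern exact alternating optimization with positive data in every bin, and do not cover the MLACF iteration. We know of no other proof of the result of [4].

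We prove that result from a single lemma, by measuring each step through the square roots of the voxel values. In these variables the lower bound on the likelihood gain is a sum of squares. Its weights are the denominators of the MLACF update, which are bounded below by their values at the uniform image.

The ingredients have a history. The two bounds (7) from which we start are those behind the surrogate of [4], and are standard in optimization transfer [6, 7]. Bounding the gain of a multiplicative update by the Kullback–Leibler divergence between successive iterates is an idea found in Cover [8] and in Csiszár and Tusnády [9]. The closest precedent for our argument is the analysis of non-negative matrix factorization by Finesso and Spreij [10], who pass from that divergence to the Hellinger distance, which is the distance between square roots. Salek and Hayashi [11] take the same step in another non-convex problem. Our contribution is to show that a direct, weighted version of this estimate replaces the second-order analysis of MLACF, even though the weights vary with the iteration and can be unbounded. No result from these papers is assumed.

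Section 2 defines the algorithm and states the theorem. Section 3 illustrates the behaviour at the boundary with an example. The complete proof is in the appendix.

## 2. The MLACF algorithm

### 2.1. The reduced log-likelihood

Let $y_{i,t}\ge 0$ be the data for LOR $i=1,\dots,N$ and time bin $t=1,\dots,T$. An activity image is a vector $\lambda$ with components $\lambda_j\ge0$, $j=1,\dots,M$. It is called positive if all its components are positive. Given a system matrix $c_{i,j,t}\ge0$, its unattenuated projections are

$$
p_{i,t}=p_{i,t}(\lambda)=\sum_{j=1}^M c_{i,j,t}\lambda_j. \tag{1}
$$

The symbols $y_i$, $c_{i,j}$ and $p_i$ denote the corresponding sums over all $T$ time bins.

The data are modelled as independent Poisson variables with means $a_ip_{i,t}$, where $a_i$ is the attenuation factor. At fixed $\lambda$ the likelihood is largest for $a_i=y_i/p_i$. Substituting this value and dropping constants gives the reduced log-likelihood

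$$
\tilde L(\lambda)=\sum_{i,t}y_{i,t}\log p_{i,t}-\sum_i y_i\log p_i
=\sum_{i,t}y_{i,t}\log\frac{p_{i,t}}{p_i}, \tag{2}
$$

where terms with zero data are omitted. The last expression shows that $\tilde L\le0$, and that $\tilde L$ is unchanged when $\lambda$ is multiplied by a positive constant.

### 2.2. Active voxels and the MLACF iteration

We make two assumptions, both of which are made in [4].

* Every bin with $y_{i,t}>0$ has $c_{i,j,t}>0$ for some voxel $j$. Otherwise no image could have produced the data.
* Every voxel $j$ is active, meaning that $y_{i,t}c_{i,j,t}>0$ for some bin. Inactive voxels are set to zero and removed beforehand.

The further assumption in [4], that non-zero data are at least 1, will not be needed. Define

$$
v_j(\lambda)=\sum_{i,t}\frac{y_{i,t}c_{i,j,t}}{p_{i,t}},\qquad
d_j(\lambda)=\sum_i\frac{y_ic_{i,j}}{p_i}, \tag{3}
$$

where terms with a zero numerator are omitted. At a positive image, our assumptions make $\tilde L$ finite and make $v_j$ and $d_j$ finite and positive. The gradient is

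$$
\nabla_j\tilde L(\lambda)=v_j(\lambda)-d_j(\lambda). \tag{4}
$$

With $\|\cdot\|$ the Euclidean norm, the MLACF update and the normalized iteration are

$$
\mathcal T(\lambda)_j=\lambda_j\,\frac{v_j(\lambda)}{d_j(\lambda)},\qquad
\lambda^{n+1}=\frac{\mathcal T(\lambda^n)}{\|\mathcal T(\lambda^n)\|}. \tag{5}
$$

If $\lambda^0$ is positive, so is every iterate.

### 2.3. Images with zero voxels

A limit point of positive images may have zero voxels. At such a point we read (2) and (4) as in [4].

* **The gradient.** Each denominator in (3) is at least $c_{i,j,t}\lambda_j$ or $c_{i,j}\lambda_j$, with a positive coefficient. Hence $v_j$ and $d_j$ are finite and continuous at every image with $\lambda_j>0$, whatever the other voxels are. There (4) defines $\nabla_j\tilde L$, the derivative of those terms of (2) that depend on $\lambda_j$.
* **The likelihood.** Let $D$ be the set of images such that $p_i>0$ whenever $y_i>0$. With $\log0=-\infty$, equation (2) defines a continuous function from $D$ to $[-\infty,0]$. Outside $D$ it contains a ratio $0/0$, and $\tilde L$ is left undefined, as in [4, section 2.5].

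### 2.4. Convergence properties of MLACF

**Proposition 1** (Proposition 4 of [4])**.** *Under the two assumptions of section 2.2, let $\lambda^n$ be generated by (5) from a positive image $\lambda^0$.*

* *(a) The values $\tilde L(\lambda^n)$ are non-decreasing and have a finite limit $L^*$. The iteration is asymptotically regular: $\|\lambda^{n+1}-\lambda^n\|\to0$.*
* *(b) Limit points exist, and every limit point $\lambda^*$ satisfies $\nabla_j\tilde L(\lambda^*)=0$ for all $j$ with $\lambda^*_j>0$.*
* *(c) The limit points share the reduced log-likelihood $L^*$. Precisely, $\tilde L$ tends to $L^*$ along every subsequence converging to a limit point $\lambda^*$, and $\tilde L(\lambda^*)=L^*$ whenever $\tilde L(\lambda^*)$ is defined.*

The second sentence of (c) spells out a convention that is implicit in [4]. The next section shows why one is necessary.

## 3. An example

Take three voxels, two LORs and two time bins, with

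$$
p_{1,1}=\lambda_1,\qquad p_{1,2}=\lambda_2+\lambda_3,\qquad p_{2,1}=\lambda_2,\qquad p_{2,2}=\lambda_3.
$$

Let $y_{1,2}=0$, with one count in each of the other three bins. Both assumptions hold, and

$$
\tilde L(\lambda)=\log\frac{\lambda_1}{\lambda_1+\lambda_2+\lambda_3}+\log\frac{\lambda_2\lambda_3}{(\lambda_2+\lambda_3)^2}.
$$

At $\lambda=(m,1,1)$ one finds $v=(1/m,1,1)$ and $d=(1,m+3,m+3)/(m+2)$. Thus $\mathcal T(\lambda)$ is proportional to $(m+3,1,1)$. Since $\mathcal T$ commutes with scaling, the iterates from $\lambda^0=(1,1,1)$ are proportional to $(3n+1,1,1)$. They converge to $\lambda^*=(1,0,0)$, with $L^*=-\log4$.

This limit is outside $D$, because $p_2(\lambda^*)=0$ while $y_2=2$. Moreover $\tilde L$ has no continuous extension to it: for $k>0$, the value $\tilde L(1,\epsilon,k\epsilon)$ tends to $\log\big(k/(1+k)^2\big)$ as $\epsilon\downarrow0$. One also has $d_2(\lambda^n)\ge 2/p_2(\lambda^n)\to\infty$. A proof of Proposition 1 can therefore assume neither that $\tilde L$ is continuous at every limit point nor that the $d_j$ stay bounded above.

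## 4. Conclusion

For normalized MLACF without background, the properties established in [4] all follow from inequality (6) below. That inequality replaces the Taylor expansion, the two-case curvature bound and the quadratic inequality of Lemmas 6 to 8 in [4]. The remaining steps are the routine uses of boundedness and continuity that also appear there. The argument covers empty data bins, limit points on the boundary and arbitrary non-negative real data satisfying section 2.2. It does not decide whether the limit point is unique, or whether it maximizes the likelihood.

## 5. Appendix: proof of the convergence properties

**Lemma 2.** *Under the assumptions of section 2.2, every positive image $\lambda$ satisfies*

$$
\tilde L(\mathcal T(\lambda))-\tilde L(\lambda)\ \ge\ \sum_{j=1}^M d_j(\lambda)\Big(\sqrt{\mathcal T(\lambda)_j}-\sqrt{\lambda_j}\Big)^2. \tag{6}
$$

**Proof.** Put $s_j=\sqrt{v_j/d_j}$, so that $\mathcal T(\lambda)_j=s_j^2\lambda_j$, and let $p'$ denote the projections of $\mathcal T(\lambda)$. The ratios $p'_{i,t}/p_{i,t}$ and $p'_i/p_i$ are averages of the $s_j^2$, with weights $c_{i,j,t}\lambda_j/p_{i,t}$ and $c_{i,j}\lambda_j/p_i$ respectively. Apply the concavity of the logarithm to the first and $\log x\le x-1$ to the second:

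$$
\log\frac{p'_{i,t}}{p_{i,t}}\ \ge\ \sum_j\frac{c_{i,j,t}\lambda_j}{p_{i,t}}\,2\log s_j,
\qquad
\log\frac{p'_i}{p_i}\ \le\ \sum_j\frac{c_{i,j}\lambda_j}{p_i}\,(s_j^2-1). \tag{7}
$$

Multiply by $y_{i,t}$ and $y_i$, sum over the non-zero data, and subtract. Then use $v_j=s_j^2d_j$ and $\log s\ge1-1/s$:

$$
\begin{aligned}
\tilde L(\mathcal T(\lambda))-\tilde L(\lambda)
&\ \ge\ \sum_j\lambda_j\big\{2v_j\log s_j-d_j(s_j^2-1)\big\}\\
&\ \ge\ \sum_j\lambda_jd_j\big\{2s_j^2-2s_j-(s_j^2-1)\big\}
\ =\ \sum_j d_j\lambda_j(s_j-1)^2 .
\end{aligned}
$$

This is (6). $\square$

**Proof of Proposition 1.**

(a) Normalization does not change $\tilde L$, so $\tilde L(\lambda^n)$ is non-decreasing by (6). As $\tilde L\le0$, it has a finite limit $L^*$, and the right-hand side of (6) tends to zero along the iterates.

For $n\ge1$ we have $\|\lambda^n\|=1$, so $\lambda^n$ lies componentwise below the uniform image $\mathbf 1=(1,\dots,1)$. By (1) and (3), $d_j(\lambda^n)\ge d_j(\mathbf 1)>0$. Hence $\sqrt{\mathcal T(\lambda^n)_j}-\sqrt{\lambda^n_j}\to0$ for each $j$. Since the $\lambda^n$ are bounded, it follows that

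$$
\mathcal T(\lambda^n)-\lambda^n\to0. \tag{8}
$$

In particular $\|\mathcal T(\lambda^n)\|\to1$, and (5) and (8) give $\lambda^{n+1}-\lambda^n\to0$.

(b) The sequence is bounded, so it has a limit point. Let $\lambda^*$ be any limit point, and suppose $\lambda^*_j>0$. By (4) and (5),

$$
\lambda^n_j\,\nabla_j\tilde L(\lambda^n)=d_j(\lambda^n)\big(\mathcal T(\lambda^n)_j-\lambda^n_j\big).
$$

Both $v_j$ and $d_j$ are finite and continuous at $\lambda^*$ (section 2.3). Taking the limit along a subsequence converging to $\lambda^*$ and using (8) gives $\lambda^*_j\nabla_j\tilde L(\lambda^*)=0$. Thus $\nabla_j\tilde L(\lambda^*)=0$.

(c) By (a), $\tilde L(\lambda^n)$ tends to $L^*$ along every subsequence. If a limit point $\lambda^*$ lies in $D$, the continuity of $\tilde L$ on $D$ gives $\tilde L(\lambda^*)=L^*$. $\square$
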